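# Explicit exponents for the logarithmic last-iterate rate of a split feasibility and fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the worst-case residual of the $n$th iterate of an algorithm of Yao, Agarwal, Postolache and Liou for split problems with an $L$-Lipschitzian pseudocontraction, $L>1$. The Ishikawa weights $\beta<\gamma$ are constants in their range, and the anchor weights have order $n^{-s}$, $0<s\le1$. We give an explicit number $p$ such that the residual is $O((\log n)^{-\kappa})$ for every $\kappa<p$. For $L\le\pi/2$, we construct examples showing that no exponent above $p$ is valid for all permitted step sizes $\delta$. For these $L$, the supremum of the exponents valid for all $\beta$ and $\delta$ is $\frac12\log_2\frac{1-2\gamma}{\gamma^2L^2}$. For every $L>1$, this expression is within $1/4$ of the supremum.

**MSC:** 47J25; 47H09; 47H05; 65J15

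**Keywords:** split feasibility problem; pseudocontractive mapping; Ishikawa iteration; last iterate; lower bound

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. The mapping $S:H_2\to H_2$ is nonexpansive, and $T:H_1\to H_1$ is an $L$-Lipschitzian pseudocontraction with $L>1$. We consider solvable problems of the form

$$x^*\in C\cap\operatorname{Fix}(T),\qquad Ax^*\in Q\cap\operatorname{Fix}(S).\tag{1.1}$$

Two cases are classical.

(i) If $S$ and $T$ are identities, (1.1) is the split feasibility problem of Censor and Elfving [2].

(ii) If $C=H_1$ and $Q=H_2$, it is the split common fixed point problem of Censor and Segal [3].

Yao, Agarwal, Postolache and Liou [1] combined the iterations of Byrne [4], Halpern [5] and Ishikawa [6] into

$$\begin{cases}u_n=P_C[\alpha_nu+(1-\alpha_n)(x_n-\delta A^*(I-SP_Q)Ax_n)],\\ x_{n+1}=(1-\beta_n)u_n+\beta_nT((1-\gamma_n)u_n+\gamma_nTu_n).\end{cases}\tag{1.2}$$

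For constant $\beta_n=\beta$ and $\gamma_n=\gamma$, their theorem gives strong convergence to a solution if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\delta<1/\|A\|^2$ and

$$0<\beta<\gamma<\frac1{\sqrt{1+L^2}+1}.\tag{1.3}$$

It gives no rate. We ask for the best rate that can be added to it for the residual

$$R(x)=d(x,C)+\|x-Tx\|+d(Ax,Q)+\|Ax-SAx\|.$$

Several neighboring methods have polynomial rates. For one nonexpansive mapping, a Halpern iteration has residual $O(1/n)$ [7]. For two nonexpansive mappings, Leuştean and Pinto [8] proved the rate $O(n^{-1/2})$ for an alternating Halpern–Mann scheme.

The Ishikawa step resembles an extragradient step for the monotone operator $I-T$. The extragradient method has the tight last-iterate rate $n^{-1/2}$, also under constraints [10–12]. Upadhyaya, Latafat and Giselsson [13] gave a descent inequality that yields this rate and showed that it fails for Tseng's variant.

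For Ishikawa's own iteration, Leuştean, Radu and Sipoş [9] obtained best-iterate bounds and, on compact sets, rates of metastability. We know of no published last-iterate rate for (1.2) with $L>1$.

To state our results, define $p(t)>0$, for $0<t\le\gamma$, by

$$2^{p(t)}+2^{-p(t)}=\frac{2\gamma(1-\gamma)-t(1-\gamma^2L^2)}{\gamma^2L\sqrt{1-2t}}.\tag{1.4}$$

Assume (1.3), $\|A\|\le1$, $0<\delta<1$ and $\alpha_n\asymp n^{-s}$ with $0<s\le1$. Let $W_n$ be the supremum of $R(x_n)$ over all problems in which $x_0$ and $u$ lie within distance one of some solution. For $1<L\le\pi/2$ we prove

$$(\log n)^{-p(\beta\delta)-o(1)}\le W_n\le(\log n)^{-p(\beta)+o(1)}.\tag{1.5}$$

The upper bound holds for every $L>1$. The two exponents meet as $\delta\to1$, so for $L\le\pi/2$ the number $p(\beta)$ is the exact threshold for an exponent valid for all $\delta$. For every $L>1$, we also determine to within $1/4$ the threshold for an exponent valid for all $\beta$ and $\delta$. It tends to zero as $\gamma$ approaches the bound in (1.3).

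Both halves of (1.5) reflect one mechanism. A fraction of about $4^{-p}$ of the squared distance dissipated in the last $m^2$ steps can be concentrated in the last $m$ steps, and this can be repeated about $\log_2\log n$ times.

The examples prescribe an orbit and then extend the mappings, as is usual in performance estimation [14]. Kirszbraun's theorem provides $S$. It cannot provide $T$, because monotone Lipschitz data need not have an extension in the same class [14]. We construct $T$ from Legendre's Riccati substitution and the homogenization of Andersen and Ye [15]. The Riccati equation is the source of the number $\pi/2$.

## 2 Preliminaries

A mapping $T$ is *pseudocontractive* if $I-T$ is monotone. From now on, $L>1$, $0<\delta<1$ and (1.3) are assumed. In particular, $1-2\gamma-\gamma^2L^2>0$. The *Ishikawa operator* of $T$ is

$$Kx=(1-\beta)x+\beta T((1-\gamma)x+\gamma Tx).$$

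The symbol $\Delta$ denotes the difference between the values of an expression at two points or two indices. For vectors or scalars $f,\phi$, put

$$q_t(f,\phi)=2\gamma\langle f,(1-\gamma)f+\gamma\phi\rangle-t\|f+\gamma\phi\|^2 .$$

If $t\le\gamma$, then

$$q_t(f,\phi)\ge q_\gamma(f,\phi)=\gamma\big[(1-2\gamma)\|f\|^2-\gamma^2\|\phi\|^2\big].\tag{2.1}$$

**Lemma 2.1** (Kirszbraun; see [16]) *Every nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

Part (i) of the next lemma is a two-point form of the computation in [1, 6].

**Lemma 2.2** (i) *Let $f=x-Tx$ and $\phi=(Tx-T(x-\gamma f))/\gamma$. Then $\|\phi\|\le L\|f\|$, $Kx=x-\beta(f+\gamma\phi)$, and*

$$\|\Delta Kx\|^2\le\|\Delta x\|^2-\beta q_\beta(\Delta f,\Delta\phi).$$

(ii) *For $0<t\le\gamma$, equation (1.4) has a unique positive solution, which is continuous and decreasing in $t$. There are $c>0$ and $k\in[0,1)$, depending on $t$, such that*

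$$q_t(f,\phi)=c\big(\|f+k\phi/L\|^2-4^{-p(t)}\|\phi/L+kf\|^2\big).\tag{2.2}$$

*Proof* (i) The first two assertions are immediate. Put $y=x-\gamma f$ and $g=y-Ty=(1-\gamma)f+\gamma\phi$, so that $f+\gamma\phi=\gamma f+g$. Monotonicity gives $\langle\Delta x,\Delta f\rangle\ge0$ and $\langle\Delta y,\Delta g\rangle\ge0$. Hence $\langle\Delta x,\gamma\Delta f+\Delta g\rangle\ge\gamma\langle\Delta f,\Delta g\rangle$. Now expand $\|\Delta Kx\|^2$.

(ii) Let $q_\pm=q_t(1,\pm L)$, and let $\Sigma>0$ be the numerator in (1.4). By (2.1), $q_\pm>0$. Direct calculation gives

$$q_+-q_-=4\gamma L(\gamma-t)\ge0,\qquad \Sigma^2-q_+q_-=4\gamma^4L^2(1-2t)>0.$$

Write $f=x+y$, $\phi=L(x-y)$ and $h=\Sigma/\sqrt{q_+q_-}>1$. Then

$$\begin{aligned}q_t(f,\phi)&=q_+\|x\|^2+2\Sigma\langle x,y\rangle+q_-\|y\|^2\\&=\tfrac{h+1}2\|\sqrt{q_+}x+\sqrt{q_-}y\|^2-\tfrac{h-1}2\|\sqrt{q_+}x-\sqrt{q_-}y\|^2 .\end{aligned}$$

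This is (2.2), with $k=(\sqrt{q_+}-\sqrt{q_-})/(\sqrt{q_+}+\sqrt{q_-})$ and $4^{-p}=(h-1)/(h+1)$. Moreover, $2^p+2^{-p}=2h/\sqrt{h^2-1}$, which is (1.4). The derivative in $t$ of the right side of (1.4) has the sign of

$$2\gamma(1-\gamma)-(1-t)(1-\gamma^2L^2)\le-(1-\gamma)(1-2\gamma-\gamma^2L^2)<0.\qquad\square$$

The upper bound rests on the following lemma, in which the index runs backward in time.

**Lemma 2.3** *Let $0<\theta<\theta_1<1$ and $c_0>0$. There are an integer $B\ge2$ and a constant $c_1$ with the following property. Let $m_0\ge1$ be an integer, $M=Bm_0^2$ and $0\le\varepsilon\le1$. Suppose that vectors in Hilbert spaces satisfy, for $1\le i,j\le M$,*

$$\|Y_j\|\le\|X_j\|,\qquad\|z_{j-1}-z_j\|\le c_0\|X_j\|+\varepsilon,$$

$$\|z_{i-1}-z_{j-1}\|^2\le\|z_i-z_j\|^2-\|X_i-X_j\|^2+\theta\|Y_i-Y_j\|^2+\varepsilon.\tag{2.3}$$

*Put $d_j=\|X_j\|^2-\theta\|Y_j\|^2$ and $E(m)=\sum_{j=1}^md_j$. Then*

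$$E(m_0)\le\theta_1E(M)+c_1M\varepsilon .$$

*Proof* Note that $\|Y_j\|^2\le\|X_j\|^2\le d_j/(1-\theta)$. Take an integer $\nu\ge2$ and set

$$B=\nu(2\nu^2)^{2\nu},\quad \mathcal E=E(M),\quad \rho=\mathcal E/\sqrt\nu+M\varepsilon,\quad\Phi(i,j)=\|z_i-z_j\|^2.$$

Implied constants depend only on $\theta$ and $c_0$.

Among the numbers $m=m_0(2\nu^2)^i$, $0\le i<\nu$, there is one for which, with $D=\nu^2m$,

$$E(2D)-E(m)\le\mathcal E/\nu.\tag{2.4}$$

Since $M\ge4\nu D^2$, the interval $(m,M]$ contains $\nu D$ disjoint blocks of length $2D$. On one block $(l,l+2D]$, the sum of the $d_j$ is at most $\mathcal E/(\nu D)$. The Cauchy–Schwarz inequality then gives

$$\Phi(l,l+h)=O(\rho),\qquad 1\le h\le2D.\tag{2.5}$$

For $i\le j\le M-h$, summing (2.3) yields

$$\Phi(i,i+h)\le\Phi(j,j+h)-\sum_{n=i+1}^j\big(\|X_n-X_{n+h}\|^2-\theta\|Y_n-Y_{n+h}\|^2\big)+M\varepsilon.\tag{2.6}$$

Taking $i=0$ and $j=l$, we get

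$$\Phi(0,h)=O(\mathcal E+\rho),\qquad 1\le h\le2D.\tag{2.7}$$

Put $\lambda=1/(\nu m)$ and $w_h=\lambda(1-\lambda)^{h-1}$, so that $\sum_{h\ge1}w_h=1$ and $\sum_{h>D}w_h\le1/\nu$. Define

$$\Psi(j)=\sum_{h=1}^Dw_h\Phi(j,j+h).$$

The kernel $(1-\lambda)^{|i-j|}$ is positive definite. Hence every finitely supported sequence $(Z_n)_{n\in\mathbb Z}$ satisfies

$$\sum_n\sum_{h\ge1}w_h\|Z_n-Z_{n+h}\|^2\le\Big(2+\frac\lambda{1-\lambda}\Big)\sum_n\|Z_n\|^2 .$$

Apply this to $Y$ restricted to $(m,j+D]$. By (2.6), for $m\le j\le M-D$,

$$\Psi(m)\le\Psi(j)+\frac{2(1+\lambda)\theta}{1-\theta}\big(E(j+D)-E(m)\big)+M\varepsilon .$$

Use this first with $j=l$ and (2.5), and then with $j\le D$ and (2.4). We obtain

$$\Psi(m)\le\frac{2\theta}{1-\theta}\big(\mathcal E-E(m)\big)+O(\rho),\tag{2.8}$$

$$\Psi(j)\ge\Psi(m)-O(\rho),\qquad m\le j\le D.\tag{2.9}$$

Each summand in (2.6) is at least $d_n-\frac4{1-\theta}\sqrt{d_nd_{n+h}}$. Since $w_h\le\lambda$,

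$$\sum_{n=1}^m\sum_{h=1}^Dw_h\sqrt{d_nd_{n+h}}\le\sqrt{\mathcal E}\sqrt{m\lambda\mathcal E}=\mathcal E/\sqrt\nu .$$

Thus (2.6), with $i=0$ and $j=m$, gives

$$E(m)\le\Psi(m)-\Psi(0)+O(\rho).\tag{2.10}$$

Finally, the variance identity and the relation $w_{i+h}=(1-\lambda)^iw_h$ give

$$\sum_{h=1}^{2D}w_h\Phi(0,h)\ge\sum_{1\le i<j\le2D}w_iw_j\Phi(i,j)\ge\sum_{i=m}^Dw_i(1-\lambda)^i\Psi(i).$$

By (2.7), the left side is $\Psi(0)+O(\rho)$. The weights on the right add up to $\frac{1-\lambda}{2-\lambda}-O(1/\nu)=\frac12-O(1/\nu)$. So (2.8) and (2.9) imply $\Psi(0)\ge\frac12\Psi(m)-O(\rho)$. Together with (2.10) and (2.8), this gives

$$E(m)\le\frac\theta{1-\theta}\big(\mathcal E-E(m)\big)+O(\rho).$$

Therefore $E(m_0)\le E(m)\le\theta\mathcal E+O(\rho)$. It remains to take $\nu$ large. □

The next lemma supplies the orbit for the lower bound. It passes energy through a chain of increasingly fast helices, that is, screw lines in the sense of [17].

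**Lemma 2.4** *Let $4^{-\kappa}<\theta_1<1$, $0<\varepsilon<1$ and $D\ge1$. There is $c>0$ such that, for each $\lambda\in(0,1/2)$, there are vectors $z_n$ in the unit ball of a separable Hilbert space and numbers $\varrho_n\in(0,1]$, indexed by the integers $n\le0$, with the following properties.*

(i) $\varrho_0\ge c(\log(1/\lambda))^{-\kappa}$.

(ii) *For $n<0$, $|\varrho_{n+1}-\varrho_n|\le\varepsilon\varrho_n$ and $\|z_{n+1}-z_n\|^2\le\varepsilon\varrho_n^2+\lambda$.*

(iii) *For $n,n'<0$ and $a,a'\in[0,1]$, put $\Sigma=a^2\varrho_n^2+a'^2\varrho_{n'}^2$ and*

$$\mathcal D=\|az_{n+1}-a'z_{n'+1}\|^2-\|az_n-a'z_{n'}\|^2+(a\varrho_n-a'\varrho_{n'})^2 .$$

*Then $\mathcal D\le(\theta_1+\varepsilon)\Sigma+\lambda$. If $|n-n'|\le D$, then also $\mathcal D\le\varepsilon\Sigma+\lambda+10|a-a'|$.*

*Proof* Fix $\tau\ge1$ with $\theta_1(1-e^{-\tau})\ge4^{-\kappa}$. Implied constants depend only on $\tau$ and $D$. The number $\eta\in(0,1/\tau)$ will be taken small in terms of $\tau$, $D$ and $\varepsilon$.

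Let $J\ge1$ be the least integer with $2^{-2^J}\le\lambda$, and put $\lambda_j=\eta2^{-2^{J-j}}$ for $0\le j\le J$. Then

$$\lambda_0\le\lambda,\qquad\lambda_J=\eta/2,\qquad\lambda_j^2=\eta\lambda_{j-1},\qquad\lambda_{j-1}\le\lambda_j/2 .$$

For real $t\le0$ and $1\le j\le J$, define

$$v_j=\exp(-\tau e^{\lambda_jt}),\qquad b_j=-\frac{v_j'}{v_j}=\tau\lambda_je^{\lambda_jt},\qquad g_j=-\frac{v_j'}{1-v_j},\qquad G_j=\sum_{1\le i<j}g_i,$$

$$E_j=\theta_1^{j-1}v_j\prod_{1\le i<j}(1-v_i),\qquad\varrho^2=\sum_jb_jE_j .$$

We have $g_j=\lambda_jx/(e^x-1)$ with $x=\tau e^{\lambda_jt}\le\tau$, so $e^{-\tau}\lambda_j\le g_j\le\lambda_j$. The function $\nu_j=E_j'/E_j=G_j-b_j$ satisfies $\nu_j=O(\lambda_j)$ and $\nu_j'=O(\lambda_j^2)$.

Telescoping gives $\sum_jE_j\le1$ and $\sum_{j>i}E_j\le\theta_1^i\prod_{h=1}^i(1-v_h)$. The second inequality says that $g_i\sum_{j>i}E_j\le\theta_1b_iE_i$. Also $\lambda_j^2\le\eta e^\tau G_j$ for $j\ge2$. Hence

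$$\sum_jG_jE_j\le\theta_1\varrho^2,\qquad\sum_j\lambda_j^2E_j\le\eta e^\tau(\lambda+\varrho^2).\tag{2.11}$$

Moreover, $\varrho\le1$ and $\varrho'/\varrho=O(\eta)$.

Let $\omega(t)$ be the normalized function $x\mapsto e^{-(x-t)^2}$ in $L^2(\mathbb R)$, so that $\langle\omega(t),\omega(t')\rangle=e^{-(t-t')^2/2}$. Set

$$z_n=\big(\sqrt{E_j(n)}\,\omega(\lambda_jn)\big)_{j=1}^J,\qquad\varrho_n=\varrho(n).$$

Then $\varrho_0^2\ge b_J(0)E_J(0)\ge\frac12\tau\eta e^{-\tau}4^{-\kappa(J-1)}$ and $2^{J-1}\le\log_2(1/\lambda)$, which proves (i). Since $\|z_{n+1}-z_n\|^2=O(\sum_j\lambda_j^2E_j(n))$, (ii) holds for small $\eta$.

For (iii), fix $j$ and put $P=a\sqrt{E_j(n)}$, $P'=a'\sqrt{E_j(n')}$ and $\chi=e^{-\lambda_j^2(n-n')^2/2}$. The $j$th component contributes $P^2+P'^2-2\chi PP'$ to $\|az_n-a'z_{n'}\|^2$. When both times advance by one, this changes by

$$\nu_j(n)P^2+\nu_j(n')P'^2-\chi PP'\big(\nu_j(n)+\nu_j(n')\big)+O\big(\lambda_j^2(P^2+P'^2)\big).\tag{2.12}$$

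Because $\chi\cosh(\lambda_j(n-n')/2)\le1$, we have $\chi\,(b_j(n)+b_j(n'))\le2\sqrt{b_j(n)b_j(n')}$. The main part of (2.12) is therefore at most

$$G_j(n)P^2+G_j(n')P'^2-\Big(\sqrt{b_j(n)}P-\sqrt{b_j(n')}P'\Big)^2 .$$

Sum over $j$, and use (2.11) and the reverse triangle inequality in $\mathbb R^J$. For small $\eta$ this proves the first bound.

Now let $|n-n'|\le D$, and suppose first that $a=a'$. The main part of (2.12) equals

$$(\nu_j(n)P-\nu_j(n')P')(P-P')+(1-\chi)PP'(\nu_j(n)+\nu_j(n'))=O\big(\lambda_j^2(P^2+P'^2)\big).$$

Also $\varrho_n-\varrho_{n'}=O(\eta\varrho_n)$. By (2.11), $\mathcal D\le\varepsilon\Sigma+\lambda$ for small $\eta$. In general, replacing $a$ and $a'$ by their minimum does not increase $\Sigma$ and changes $\mathcal D$ by at most $10|a-a'|$. □

It remains to construct the pseudocontraction. Call a triple $(k,m,l)$ *admissible* if $0\le k<1$, $m,l>0$, and

$$\max_{|\xi|\le1}\Big|1-\frac{m-\mathrm il\xi}{1-\mathrm ik\xi}\Big|<L,\qquad\int_0^1\frac{km+l}{m+kl\xi^2}\,d\xi<\frac\pi2.\tag{2.13}$$

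For such a triple and $0<t\le\gamma$, put

$$\Theta_t(k,m,l)=-\frac{q_t(k,k-l)}{q_t(1,1-m)}.$$

The denominator is positive by (2.1), since $|1-m|<L$.

**Lemma 2.5** *Let $(k,m,l)$ be admissible and $0<\theta_2<\Theta_{\beta\delta}(k,m,l)$. There are an $L$-Lipschitzian pseudocontraction $T_0$ of $\mathbb R^4$ with $T_00=0$, and real numbers $\varkappa\in(0,1)$, $e_1$, $e_2$, $c_1\ne0$, $c_2$, such that the Ishikawa operator of $T_0$ satisfies*

$$K_0(r,\xi,0,0)=\big((1-e_1)r,(1-e_2)\xi,c_1r,c_2\xi\big),\qquad|\xi|\le\varkappa r,\tag{2.14}$$

*and the numbers $\sigma_j=1-(1-e_j)^2+\frac{1-\delta}\delta e_j^2-\delta c_j^2$ satisfy*

$$-\varkappa^2\sigma_2>\theta_2\sigma_1>0.\tag{2.15}$$

*Proof* Identify $\mathbb C$ with $\mathbb R^2$. For a locally Lipschitz vector field $\Psi$ in a variable $y$, write $[\Psi]=\langle d\Psi,dy\rangle$. On a convex set with nonempty interior, $\Psi$ is monotone if this quadratic form is nonnegative almost everywhere.

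*Step 1. A monotone field on $[-1,1]\times\mathbb C$.* For $y=(\xi,z)$, put

$$a=1-\mathrm ik\xi,\quad b=m-\mathrm il\xi,\quad\zeta=z/a=\zeta_1+\mathrm i\zeta_2,\quad w=m+kl\xi^2,\quad\mu=km+l .$$

By (2.13), for a small $\epsilon>0$ the function

$$\varphi(\xi)=\mu\tan\int_0^\xi\frac{\mu}{(1-\epsilon)w}$$

is smooth on $[-1,1]$. It solves $\varphi'=(\mu^2+\varphi^2)/((1-\epsilon)w)$. Define

$$\Psi^0=(k\operatorname{Im}z,\ a),\qquad\Psi^1=\big(\mu\zeta_1\zeta_2-kl\xi|\zeta|^2+\varphi\zeta_2^2,\ b\zeta\big).$$

Then $[\Psi^0]=0$. Expanding $dz=a\,d\zeta-\mathrm ik\zeta\,d\xi$ and $d(b\zeta)=b\,d\zeta-\mathrm il\zeta\,d\xi$ gives

$$\langle dz,d(b\zeta)\rangle=w|d\zeta|^2+2\mu\zeta_2\,d\zeta_1d\xi+d\xi\;d\big(kl\xi|\zeta|^2-\mu\zeta_1\zeta_2\big).$$

Completing two squares, we find

$$[\Psi^1]=w|d\zeta|^2+2\zeta_2\,d\xi\,(\mu\,d\zeta_1+\varphi\,d\zeta_2)+\varphi'\zeta_2^2\,d\xi^2\ge\epsilon w|d\zeta|^2 .$$

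*Step 2. Cutting off.* Let $\rho=|z|$, $\epsilon_0=\min\{1,\epsilon m/2\}$, $0<\eta<1$ and $M=4e^{1/\eta}$. Let $\chi(\rho)$ equal $1$ on $[0,4]$, $1-\eta\log(\rho/4)$ on $[4,M]$, and $0$ beyond $M$. Put $\psi(\rho)=(\min\{\rho,M\}-2)_+^2$ and

$$\Psi=\Psi^0+\chi\Psi^1+(1-\chi)(0,z)+\tfrac{\epsilon_0}4(\xi\psi,0).$$

Let $h=\min\{|a\,d\zeta|,|dz|\}$. Then $|dz|\le h+\rho|d\xi|$. Since $\rho=|a||\zeta|$ and $\xi\frac{d}{d\xi}|a|\ge0$, we also have $\xi\,d\rho\,d\xi\ge-h|d\xi|$. As $0\le\psi'\le2\sqrt\psi$, the terms of $[\Psi]$ that do not contain $d\chi$ add up to at least

$$\epsilon_0h^2+\tfrac{\epsilon_0}4\big(\psi\,d\xi^2-2\sqrt\psi\,h|d\xi|\big)\ge\tfrac{\epsilon_0}8\big(h^2+\psi\,d\xi^2\big).$$

The other terms occur only where $4\le\rho\le M$, and there $\psi\ge\rho^2/4$. Their size is

$$O\big(\eta|dz|(\rho|d\xi|+|dz|)\big)=O\big(\eta(h^2+\psi\,d\xi^2)\big),$$

with constants independent of $\eta$. Fix $\eta$ small enough that $\Psi$ is monotone.

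The second component of $\Psi$ is $z-N(\xi,z)$, where $N=-a+(1-b/a)\chi(|z|)z$. The function $N$ is bounded, Lipschitzian, and independent of $z$ for $|z|\ge M$. The mapping $z\mapsto\chi(|z|)z$ is nonexpansive. So by (2.13), $N$ is $L_1$-Lipschitzian in $z$ for some $L_1<L$.

*Step 3. Homogenization and extension.* Let $\Lambda=\{(r,\xi):r>0,\ |\xi|\le r\}$. Following [15], for $v=(r,\xi)\in\Lambda$ and $y=(\xi/r,z/r)$, set

$$\widetilde\Psi(v,z)=r\big(-\langle y,\Psi(y)\rangle,\Psi(y)\big).$$

This field is monotone, because $\langle\Delta\widetilde\Psi,\Delta(v,z)\rangle=rr'\langle\Delta\Psi,\Delta y\rangle$. Write it as $(E(v,z),\,z-\widetilde N(v,z))\in\mathbb R^2\times\mathbb C$. By Step 2, $\widetilde N=rN(\xi/r,z/r)$ is Lipschitzian on $\Lambda\times\mathbb C$ and $L_1$-Lipschitzian in $z$.

Put $\mathsf P=\operatorname{diag}(1,-k)$ and $\mathsf G=\operatorname{diag}(1-\gamma m,\gamma l-k)$. Substituting $\zeta=0$ and $\zeta=-\gamma$, where $\chi=1$ and $\psi=0$, we get

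$$\widetilde\Psi(v,0)=(0,\mathsf Pv),\qquad\widetilde\Psi(v,-\gamma\mathsf Pv)=(\gamma\mathsf{PG}v,\mathsf Gv).\tag{2.16}$$

We now apply a Yosida regularization in the variable $v$ only. Let $0<\lambda<1$ and $\Lambda_j=\Lambda\cap\{r\ge1/j\}$. For $(x,z)\in\mathbb R^2\times\mathbb C$, there is a unique $v\in\Lambda_j$ such that $x-v-\lambda E(v,z)$ lies in the normal cone of $\Lambda_j$ at $v$. Indeed, a variational inequality for a continuous strongly monotone mapping on a nonempty closed convex subset of $\mathbb R^2$ has exactly one solution [18]. Put

$$F^{(j)}(x,z)=\big((x-v)/\lambda,\ z-\widetilde N(v,z)\big).$$

The monotonicity of $\widetilde\Psi$ and of the normal cone gives

$$\langle\Delta(x-v),\Delta v\rangle+\lambda\langle\Delta(z-\widetilde N),\Delta z\rangle\ge0 .$$

Adding $|\Delta(x-v)|^2$ shows that $F^{(j)}$ is monotone. The same inequality gives

$$|\Delta v|^2\le|\Delta x||\Delta v|+O(\lambda)(|\Delta v|+|\Delta z|)|\Delta z|,$$

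so $|\Delta v|\le|\Delta x|+O(\sqrt\lambda)|\Delta z|$, uniformly in $j$.

Thus, for fixed $\lambda$, the $F^{(j)}$ are uniformly Lipschitzian. They agree at $((1,0),0)$, so a subsequence converges locally uniformly to a monotone Lipschitzian field $F=(F_1,F_2)$ on $\mathbb R^4$. For small $\lambda$, the mapping $z\mapsto z-F_2(x,z)$ has Lipschitz constant at most $L_2=L_1+O(\sqrt\lambda)<L$. With $\mathsf D=I+\lambda\gamma\mathsf{PG}$, (2.16) gives

$$F(v,0)=(0,\mathsf Pv),\qquad F(\mathsf Dv,-\gamma\mathsf Pv)=(\gamma\mathsf{PG}v,\mathsf Gv)$$

for $v\in\Lambda$, and by continuity for $v=0$.

*Step 4. Rescaling.* Fix $\varkappa\in(0,1)$ with $\varkappa^2\Theta_{\beta\delta}(k,m,l)>\theta_2$. For small $\lambda$, the matrix $\mathsf D^{-1}$ maps the cone $\{|\xi|\le\varkappa r\}$ into $\Lambda\cup\{0\}$.

Add to $F$ the skew linear field $(x,z)\mapsto(-\mathsf Mz,\mathsf Mx)$, where $\mathsf M=\mathsf P(\mathsf D^{-1}-I)$, and call the sum $F$ again. This preserves monotonicity and the bound $L_2$. For $x$ in the smaller cone, we now have

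$$F(x,0)=(0,\mathsf{PD}^{-1}x),$$

$$F(x,-\gamma\mathsf{PD}^{-1}x)=\big(\gamma(\mathsf G+\mathsf M)\mathsf{PD}^{-1}x,\ (\mathsf{GD}^{-1}+\mathsf M)x\big).$$

For $\tau>0$, define

$$T_0(x,z)=\big(x-\tau F_1(\tau x,z),\ z-F_2(\tau x,z)\big).$$

Then $T_00=0$ and $I-T_0$ is monotone. For fixed $\lambda$, the Lipschitz constant of $T_0$ is at most $\max\{1,L_2\}+O(\tau)$. Since $L>1$, this is less than $L$ for small $\tau$.

The two formulas for $F$ give (2.14). The ratios $e_j/\tau^2$ and $c_j/\tau$ do not depend on $\tau$. As $\lambda\to0$, they tend to $\beta\gamma\mathsf P_{jj}\mathsf G_{jj}$ and $-\beta(\gamma\mathsf P_{jj}+\mathsf G_{jj})$, respectively. For small $\lambda$ we have $c_1\ne0$, because $\gamma\mathsf P_{11}+\mathsf G_{11}=1+\gamma(1-m)>1-\gamma L>0$.

By taking first $\lambda$ and then $\tau$ small, we make $\sigma_j/(\beta\tau^2)$ as close as we wish to

$$2\gamma\mathsf P_{jj}\mathsf G_{jj}-\beta\delta(\gamma\mathsf P_{jj}+\mathsf G_{jj})^2 .$$

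This equals $q_{\beta\delta}(1,1-m)$ for $j=1$ and $q_{\beta\delta}(k,k-l)$ for $j=2$. Hence (2.15) holds. □

## 3 Main results

We assume $\|A\|\le1$ and $0<\delta<1$. This loses no generality: dividing the norm of $H_2$ by $\|A\|\ne0$ leaves the iterates unchanged if $\delta$ is replaced by $\delta\|A\|^2$.

**Algorithm 3.1** ([1]) Let $\beta,\gamma$ satisfy (1.3). Let $\alpha_n\in(0,1)$, and suppose that $(n+1)^s\alpha_n$ stays between two positive constants for some $s\in(0,1]$. Given $u,x_0\in H_1$, put $U=I-\delta A^*(I-SP_Q)A$ and

$$u_n=P_C[\alpha_nu+(1-\alpha_n)Ux_n],\qquad x_{n+1}=Ku_n .$$

A problem is *normalized* if some solution $x^*$ of (1.1) satisfies $\|x_0-x^*\|\le1$ and $\|u-x^*\|\le1$. For fixed $L,\beta,\gamma,\delta$ and $(\alpha_n)$, let $W_n$ be the supremum of $R(x_n)$ over all normalized problems. Constants may depend on these parameters, but not on the problem.

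**Theorem 3.2** *For every $L>1$ and $0<\kappa<p(\beta)$, we have $W_n=O((\log n)^{-\kappa})$.*

*Proof* Let $\theta=4^{-p(\beta)}$, and take $c,k$ from (2.2) with $t=\beta$. For $x\in H_1$, put

$$a=(I-SP_Q)Ax,\qquad b=(I-P_Q)Ax,\qquad v=P_CUx.$$

Let $f,\phi$ be the vectors of Lemma 2.2(i) at the point $v$. Define

$$X(x)=\Big(\sqrt{\beta c}\,(f+k\phi/L),\ \sqrt{\delta(1-\delta)}\,a,\ \sqrt\delta\,b,\ Ux-v\Big),\qquad Y(x)=\sqrt{\beta c}\,(\phi/L+kf).$$

Then $\|Y\|\le\|X\|$, because

$$\|f+k\phi/L\|^2-\|\phi/L+kf\|^2=(1-k^2)(\|f\|^2-\|\phi/L\|^2)\ge0.$$

Since $S$ is nonexpansive and $P_Q$ is firmly nonexpansive, $2\langle A\Delta x,\Delta a\rangle\ge\|\Delta a\|^2+\|\Delta b\|^2$. Hence

$$\|\Delta Ux\|^2\le\|\Delta x\|^2-\delta(1-\delta)\|\Delta a\|^2-\delta\|\Delta b\|^2 .$$

Combine this with the firm nonexpansiveness of $P_C$ and Lemma 2.2. For $V=KP_CU$, we get

$$\|\Delta Vx\|^2\le\|\Delta x\|^2-\|\Delta X\|^2+\theta\|\Delta Y\|^2.\tag{3.1}$$

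We also have $(1-k)\|f\|\le\|f+k\phi/L\|$ and

$$\|x-v\|\le\|a\|+\|Ux-v\|,\quad\|x-Tx\|\le\|f\|+(1+L)\|x-v\|,\quad\|Ax-SAx\|\le\|a\|+\|b\|.$$

Therefore, for some constant $c_0$,

$$R(x)+\|x-Vx\|\le c_0\|X(x)\|.\tag{3.2}$$

Both $X$ and $Y$ vanish at $x^*$. None of $U$, $P_C$, $K$ increases the distance to $x^*$, so $\|x_n-x^*\|\le1$ for all $n$. As $K$ is Lipschitzian, $\|x_{n+1}-Vx_n\|=O(\alpha_n)$.

Let $N$ be large. Put $z_j=x_{N+1-j}$, $X_j=X(z_j)$ and $Y_j=Y(z_j)$ for $0\le j\le N^{s/2}$. By (3.1) and (3.2), the hypotheses of Lemma 2.3 hold in this range with $\varepsilon=O(N^{-s})$. Comparison with $x^*$ in (3.1) likewise gives

$$d_j\le\|z_j-x^*\|^2-\|z_{j-1}-x^*\|^2+\varepsilon,$$

so $E(M)\le1+M\varepsilon$ for $M\le N^{s/2}$.

Take $\theta_1=4^{-\kappa}$ and $m_i=B^{2^i-1}$, so that $m_0=1$ and $m_{i+1}=Bm_i^2$. Let $J$ be the largest index with $m_J\le N^{s/2}$. Then $2^J\asymp\log N$. Applying Lemma 2.3 $J$ times gives

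$$d_1\le\theta_1^JE(m_J)+O(m_J\varepsilon)=O\big((\log N)^{-2\kappa}\big).$$

Finally, $R(x_N)^2\le c_0^2d_1/(1-\theta)$ by (3.2). □

**Theorem 3.3** *Let $L>1$ and $\kappa>0$. Suppose that $4^{-\kappa}<\Theta_{\beta\delta}(k,m,l)$ for some admissible triple. Then there is $c>0$ such that, for every sufficiently large $n$, some normalized problem satisfies*

$$d(x_n,C)\ge c(\log n)^{-\kappa}.$$

*In this problem $H_1=H_2=Q$ is separable, $A=I$, $C$ is a closed subspace, and $x^*=0$.*

*Proof* Choose $4^{-\kappa}<\theta_1<\theta_2<\min\{1,\Theta_{\beta\delta}(k,m,l)\}$, and apply Lemma 2.5.

*Step 1. A slowly rotating function.* Let $\varphi$ be a real trigonometric polynomial with mean zero, $|\varphi|\le1$, and mean square greater than $\theta_1/\theta_2$. A Fejér mean of high order of the square wave has these properties. Give $\Omega=[0,2\pi]\times[-1,1]$ the uniform probability measure. For $\omega>0$, set

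$$h_n(x,y)=\varphi(x+n\omega y).$$

The isometry $\mathcal Uh(x,y)=h(x+\omega y,y)$ of $L^2(\Omega)$, with $x$ taken modulo $2\pi$, sends $h_n$ to $h_{n+1}$. By Parseval's identity in $x$, $\|\mathcal Uw-w\|\le\omega(\deg\varphi)\|w\|$ on the span of the $h_n$. By (2.15), we can fix $\omega$ so small that, on this span,

$$\frac{\varkappa^2}{\sigma_1}\Big[\big(1-(1-e_2)^2-\delta c_2^2\big)\|w\|^2+\frac{1-\delta}\delta\|\mathcal Uw-(1-e_2)w\|^2\Big]\le-\theta_2\|w\|^2.\tag{3.3}$$

For $n\ne j$,

$$\langle h_n,h_j\rangle=\sum_{i\ne0}|\widehat\varphi(i)|^2\,\frac{\sin(i\omega(n-j))}{i\omega(n-j)}.$$

This has modulus less than $\|h_0\|^2$ and tends to zero as $|n-j|\to\infty$. So there are $D\ge1$ and $c_*>0$ such that, for $r,r'\ge0$,

$$\theta_2\|rh_n-r'h_j\|^2\ge\begin{cases}c_*(r^2+r'^2),&n\ne j,\\(\theta_1+c_*)(r^2+r'^2),&|n-j|>D\text{ or }r'=0.\end{cases}\tag{3.4}$$

*Step 2. The orbit.* Let $\varepsilon>0$ be small, and let $N$ be large in terms of $\varepsilon$. In particular, $\lambda=2N^{-s}<\varepsilon<1/2$. Implied constants below are independent of $\varepsilon$ and $N$. Take $z_n,\varrho_n$ from Lemma 2.4. For $b_0\ge1$, define

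$$b_{n+1}=\alpha_{n+1}+(1-\alpha_{n+1})(1-\lambda)b_n,\qquad t_n=(1-\lambda(N-n))_+ .$$

There is a constant $a_*>0$ with $\alpha_n\ge a_*\lambda$ for $n\le N$. By induction, $a_*/(1+a_*)\le b_n\le b_0$ for $n\le N$. We choose $b_0$, depending on $\varepsilon$ but not on $N$, so that

$$\alpha_{n+1}\le\varepsilon(1-\alpha_{n+1})b_n,\qquad n<N.\tag{3.5}$$

This is possible. Since $\alpha_n\to0$, the lower bound on $b_n$ gives (3.5) beyond a fixed index. For the finitely many earlier indices, use $b_n\ge2^{-n}b_0\prod_{j=1}^n(1-\alpha_j)$.

For $0\le n\le N$, put

$$y_n=(b_n,\ \varepsilon t_nz_{n-N}),\qquad r_n=\big(\lambda b_n^2+\varepsilon^2t_n^2\varrho_{n-N}^2\big)^{1/2}.$$

Let $H_0$ be the Hilbert space containing the $y_n$, and let $\bar y=(1,0)\in H_0$. Note that $\lambda=O(r_n^2)$. For $n<N$, set

$$y_n'=\frac{y_{n+1}-\alpha_{n+1}\bar y}{1-\alpha_{n+1}},\qquad r_n'=\frac{r_{n+1}}{1-\alpha_{n+1}}.$$

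If $t_{n+1}\ne0$, then $n+1>N/2$, and so $\alpha_{n+1}=O(\lambda)$. Hence

$$y_n'=\big((1-\lambda)b_n,\ \varepsilon(t_n+O(\lambda))z_{n+1-N}\big).$$

Together with (3.5) and Lemma 2.4(ii), this gives

$$r_n'=(1+O(\varepsilon))r_n,\qquad\|y_n'-y_n\|^2=O(\varepsilon r_n^2).\tag{3.6}$$

Add an index $\infty$ at which $b,t,y,y',r,r'$ all vanish. Take distinct indices $n\in\{0,\dots,N-1\}$ and $j\in\{0,\dots,N-1,\infty\}$, and put $\Sigma=r_n^2+r_j^2$. The reverse triangle inequality gives

$$(\Delta r)^2\le\lambda(\Delta b)^2+\varepsilon^2\big(\Delta(t_n\varrho_{n-N})\big)^2.$$

Also $(1-\lambda)^2-1+\lambda\le0$. Apply Lemma 2.4(iii) with $a=t_n$ and $a'=t_j$, noting that $|t_n-t_j|\le D\lambda$ when $|n-j|\le D$. We obtain

$$\|\Delta y'\|^2-\|\Delta y\|^2+(\Delta r)^2\le\begin{cases}O(\varepsilon)\Sigma,&|n-j|\le D,\\(\theta_1+O(\varepsilon))\Sigma,&\text{otherwise.}\end{cases}\tag{3.7}$$

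*Step 3. The mappings.* Let $H_1=H_2=Q=H_0\oplus L^2(\Omega;\mathbb R^4)$ and $A=I$. Let $T$ act as the identity on $H_0$ and pointwise as $T_0$ on the second summand. Then $T$ is an $L$-Lipschitzian pseudocontraction with $T0=0$. Let $C$ be the subspace on which the last two function coordinates vanish. Put

$$u=(\bar y,0,0,0,0),\qquad u_n=\Big(y_n,\frac{r_n}{\sqrt{\sigma_1}},\frac{\varkappa r_nh_n}{\sqrt{\sigma_1}},0,0\Big),$$

$$u_n'=\frac{u_{n+1}-\alpha_{n+1}u}{1-\alpha_{n+1}}=\Big(y_n',\frac{r_n'}{\sqrt{\sigma_1}},\frac{\varkappa r_n'\,\mathcal Uh_n}{\sqrt{\sigma_1}},0,0\Big).$$

Since $|h_n|\le1$, formula (2.14) gives $Ku_n$ pointwise. Let $\hat u_n=P_CKu_n$. We prescribe $S0=0$ and

$$S(Ku_n)=\hat u_n+\delta^{-1}(u_n'-\hat u_n),\qquad0\le n<N.\tag{3.8}$$

For a pair of indices as in Step 2, the number $\mathcal N=\delta(\|\Delta S(Ku_n)\|^2-\|\Delta Ku_n\|^2)$ equals

$$\|\Delta u_n'\|^2-\|\Delta\hat u_n\|^2+\frac{1-\delta}\delta\|\Delta(u_n'-\hat u_n)\|^2-\delta\|\Delta(Ku_n-\hat u_n)\|^2 .$$

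By (3.6), replacing $r'$ by $r$ changes this by $O(\varepsilon\Sigma)$. After that replacement, the contributions are as follows.

- The summand $H_0$ contributes $\|\Delta y'\|^2-\|\Delta y\|^2+O(\varepsilon\Sigma)$, by (3.6).
- The first and third function coordinates contribute $(\Delta r)^2$, by the definition of $\sigma_1$.
- The second and fourth contribute at most $-\theta_2\|\Delta(r_nh_n)\|^2$, by (3.3).

Now (3.4) and (3.7) give $\mathcal N\le(O(\varepsilon)-c_*)\Sigma$. Fix $\varepsilon$ so that this is negative. Then $S$ is well defined and nonexpansive on the prescribed points, and Lemma 2.1 extends it to $H_2$. The point $0$ solves (1.1).

*Step 4. Conclusion.* Here $U=(1-\delta)I+\delta S$ and $P_C$ is linear, so (3.8) says that $P_CUKu_n=u_n'$. Start the algorithm at $x_0=Ku_0$, and carry out Steps 2 and 3 with the shifted weights $\tilde\alpha_{n+1}=\alpha_n$ in place of $\alpha_{n+1}$. These weights have the same order, and only those of index at least one were used. Then, for $0\le n<N$,

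$$P_C[\alpha_nu+(1-\alpha_n)UKu_n]=\alpha_nu+(1-\alpha_n)u_n'=u_{n+1}.$$

By induction, the iterates of Algorithm 3.1 are $x_n=Ku_n$ for $0\le n\le N$, where $u_n$ denotes the points constructed in Step 3. By Lemma 2.4(i),

$$d(x_N,C)\ge\frac{|c_1|r_N}{\sqrt{\sigma_1}}\ge\frac{|c_1|\varepsilon\varrho_0}{\sqrt{\sigma_1}}\ge c(\log N)^{-\kappa}.$$

The norms of $u$ and $x_0$ are bounded independently of $N$. A dilation by a fixed factor therefore normalizes the problem. □

**Theorem 3.4** *Let $1<L\le\pi/2$. Then the hypothesis of Theorem 3.3 holds for every $\kappa>p(\beta\delta)$, and so (1.5) holds. Moreover,*

$$\sup\big\{\kappa:\ W_n=O((\log n)^{-\kappa})\text{ for each }\delta\in(0,1)\big\}=p(\beta).$$

*Proof* Take $k$ from (2.2) with $t=\beta\delta$. For $L'>0$, put $m=1+L'k$ and $l=k+L'$. At $L'=L$, formula (2.2) gives

$$q_t(1,1-m)=c(1-k^2)^2,\qquad q_t(k,k-l)=-4^{-p(t)}c(1-k^2)^2 .$$

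Thus $\Theta_{\beta\delta}(k,m,l)\to4^{-p(\beta\delta)}$ as $L'\uparrow L$. It suffices to show that the triple is admissible for $L'<L$.

The first condition in (2.13) follows from

$$\Big|1-\frac{m-\mathrm il\xi}{1-\mathrm ik\xi}\Big|^2=L'^2\,\frac{k^2+\xi^2}{1+k^2\xi^2}\le L'^2 .$$

The derivative in $L'$ of the integrand in (2.13) has the sign of $(1-k^2)(1-k^2\xi^2)>0$. So we need only show that the integral is at most $\pi/2$ when $L'=\pi/2$.

We have $m+kl\xi^2=(1-k^2)+kl(1+\xi^2)$. The harmonic mean is superadditive, and the harmonic mean of $1+\xi^2$ on $[0,1]$ is $4/\pi$. Hence, for $L'=\pi/2$,

$$\frac\pi2\Big(\int_0^1\frac{d\xi}{m+kl\xi^2}\Big)^{-1}\ge\frac\pi2(1-k^2)+2kl=km+l+(\pi-2)k(1-k)\ge km+l .$$

This proves the first assertion. The others follow from Theorems 3.2 and 3.3 and the continuity of $p$. □

**Corollary 3.5** *Let $1<L\le\pi/2$, and fix the parameters of Algorithm 3.1. There is a single problem for which*

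$$\limsup_{n\to\infty}\,(\log n)^\kappa d(x_n,C)=\infty\qquad\text{for every }\kappa>p(\beta\delta).$$

*Proof* Let $\kappa_i$ decrease strictly to $p(\beta\delta)$. By Theorems 3.3 and 3.4, there are $n_i\uparrow\infty$ and normalized problems with $x^*=0$ such that the $i$th has $d(x_{n_i},C)\ge i2^i(\log n_i)^{-\kappa_i}$. Dilate the $i$th problem by $2^{-i}$ and take the Hilbert direct sum. The algorithm acts separately on the summands. □

**Corollary 3.6** *Let $L>1$, and let $\gamma$ and $(\alpha_n)$ be as in Algorithm 3.1. Let $p^*$ be the supremum of the $\kappa$ such that $W_n=O((\log n)^{-\kappa})$ for each $\beta\in(0,\gamma)$ and each $\delta\in(0,1)$. With $g=(1-2\gamma-\gamma^2L^2)/(\gamma^2L^2)$, we have*

$$\tfrac12\log_2(1+g)\le p^*\le\tfrac12\log_2\Big(1+\Big(1+\frac4{\pi^2}\Big)g\Big).$$

*The two bounds differ by less than $1/4$. If $L\le\pi/2$, then*

$$p^*=\frac12\log_2\frac{1-2\gamma}{\gamma^2L^2}.$$

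*Proof* By (1.4), $p(\gamma)=\frac12\log_2(1+g)$. Since $p$ is decreasing and continuous, Theorem 3.2 gives the lower bound and Theorem 3.4 gives the last assertion.

For the upper bound, take $k=0$, $m=1+\ell$ and $l=\pi\ell/2$, where $\ell>0$ and $\ell^2+l^2<L^2$. This triple is admissible. As $\ell^2+l^2\uparrow L^2$ and $\beta\delta\uparrow\gamma$, (2.1) gives

$$\frac1{\Theta_{\beta\delta}(0,m,l)}\longrightarrow\frac{1-2\gamma-\gamma^2\ell^2}{\gamma^2l^2}\bigg|_{\ell^2+l^2=L^2}=1+\Big(1+\frac4{\pi^2}\Big)g .$$

Apply Theorem 3.3. The gap is less than $1/4$ because $1+4/\pi^2<\sqrt2$. □

**Example 3.7** Let $L=3/2$, $\gamma=1/3$, $\beta=1/10$, $\delta=1/2$ and $\alpha_n=1/(n+2)$. Then $p(\beta)\approx0.979$ and $p(\beta\delta)\approx1.068$. Thus, for all large $n$,

$$(\log n)^{-1.07}\le W_n\le(\log n)^{-0.97}.$$

For these $L$ and $\gamma$, Corollary 3.6 gives $p^*=\frac12\log_2(4/3)\approx0.208$.

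**Remark 3.8** The slow rate concerns the last iterate. Summing (3.1) against $x^*$ and using (3.2) gives $\min_{N/2\le n\le N}R(x_n)=O(N^{-s/2})$.

Three points remain open: the position of the true exponent in $[p(\beta),p(\beta\delta)]$ for one fixed $\delta$, the endpoint $\kappa=p(\beta)$ in Theorem 3.2, and the exact value of $p^*$ for $L>\pi/2$. For such $L$, the lower bound in (1.5) still holds with $p$ computed at $L=\pi/2$. Hence no parameter choice in Algorithm 3.1 gives a polynomial worst-case last-iterate rate.
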